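# Ground state of the spherical Hopfield model with few structured patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spherical Hopfield model with internally structured Gaussian patterns is studied at zero temperature, for the case that only $p_c=o(N)$ of the $\alpha N$ patterns carry structure. The quartic retrieval couplings are set to zero, $\alpha\ne1$, and the structure coupling lies below $(1+\sqrt\alpha)/2$. It is proved that the ground state stays aligned with that of the unstructured network if and only if $p_c\ll N^{2/3}$, and becomes orthogonal to it if and only if $p_c\gg N^{2/3}$. In between, the energy and the mode weights converge to those of a renormalized four-spin model on the Airy point process. Beyond this window the ground state occupies modes with index of order $p_c^3/N^2$. Its energy, to second order in $p_c/N$, then has the value predicted by full replica symmetry breaking.

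## 1 Introduction

Hopfield networks [1] store patterns in pair couplings, and at extensive loading they behave like spin glasses [2]. Their limiting free energy has recently been determined rigorously [3], as has that of non-convex multi-species spherical spin glasses [4]. These results concern the leading order in the number $N$ of spins.

Finer information is available for spherical spins [5] with a quadratic Hamiltonian. The ground state is then the top eigenvector of a random matrix, with Tracy–Widom energy fluctuations [6] that persist at low temperature [7]. Fyodorov and Le Doussal [8] predicted, for the spherical SK model, that a field of order $N^{-1/6}$ deforms this law. Kivimae [9] and Landon and Sosoe [10] established such deformed laws. Their work is the closest to ours, and it uses the reduction of a quadratic problem to one scalar variable. With a four-spin term added, that reduction is lost. For such mixtures Chen and Sen [11] obtained the leading order of the ground state energy and a sublinear bound on its variance.

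### 1.1 How many structured patterns are needed?

Nieuwenhuizen [12] equips $p_c$ of the patterns with a random pair structure. His replica calculation gives a spin glass with full replica symmetry breaking (RSB) for $\alpha_c=p_c/N>0$, whereas there is none at $\alpha_c=0$. So the limit $\alpha_c\to0$ is singular, and one may ask how many structured patterns it takes to change the state of the network.

We answer this for the ground state, without quartic retrieval terms and under the assumptions (2.2) below. The number is $N^{2/3}$. On that scale the structures act as a Gaussian four-spin interaction among the eigenmodes at the spectral edge. The maximum of this edge model diverges with the number of modes, and the main task is to show that one explicit counterterm makes it converge. The same divergent sum occurs in quadratic models [10, 13]. Here it has to be separated from a non-convex problem with no explicit solution.

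### 1.2 Setup

Section 2 gives the model and the result. In section 3 the modes far from the edge are eliminated, and in section 4 this is applied to the network. Section 5 treats the three regimes, and a discussion follows. Appendix A collects Gaussian estimates and Appendix B contains the cavity step.

## 2 The model and its three regimes

### 2.1 The Hamiltonian

Let $\xi_i^\mu$ and $\xi_{ij}^\mu$ be independent standard Gaussians. Put $p=\lfloor\alpha N\rfloor$ and write $k=p_c\ge1$. On the sphere $\sum_i\sigma_i^2=N$ we take the Hamiltonian of [12] with $u_2=1$ and without the higher couplings,

$$
H=-\frac N2\sum_{\mu=1}^p m_\mu^2-\frac{Nv_2}{2}\sum_{\mu=1}^{k}c_\mu^2,\qquad
m_\mu=\frac1N\sum_i\xi_i^\mu\sigma_i,\quad c_\mu=\frac1{N^{3/2}}\sum_{i,j}\xi_{ij}^\mu\sigma_i\sigma_j. \tag{2.1}
$$

The parameters $\alpha>0$ and $v_2$ are fixed. With $T_g=1+\sqrt\alpha$, we assume

$$
\alpha\neq1,\qquad 0<v_2<T_g/2,\qquad k=o(N). \tag{2.2}
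$$

Let $\sigma^*$ be a ground state and $e_N=-H(\sigma^*)/N$. Let $\lambda_1\ge\dots\ge\lambda_N$ and $\psi_1,\dots,\psi_N$ be the eigenvalues and orthonormal eigenvectors of $J_{ij}=N^{-1}\sum_\mu\xi_i^\mu\xi_j^\mu$. The mode weights

$$w_i^N=(\psi_i\cdot\sigma^*)^2/N$$

sum to one. Without structures, $w_1^N=1$. We define

$$
\bar v=\frac{v_2}{1-2v_2/T_g},\qquad \kappa=\frac{T_g^{4/3}}{\alpha^{1/6}},\qquad
t_N=\frac{\bar v\sqrt k}{\kappa N^{1/3}},\qquad
X_N=\frac{N^{2/3}}{\kappa}\Big(e_N-\frac{T_g^2}2-\frac{\bar v k}{2N}\Big).
$$

### 2.2 The edge model

Let $a_1>a_2>\cdots$ be the Airy$_1$ point process, so that $a_1$ has the GOE Tracy–Widom law. Independently, let

$$Y(x)=\sum G_{i_1i_2i_3i_4}x_{i_1}x_{i_2}x_{i_3}x_{i_4}$$

with independent standard Gaussian coefficients. Write $\mathbb S_M$ for the unit sphere in the first $M$ coordinates, and set

$$
\mathcal A_M(t)=\max_{x\in\mathbb S_M}\Big[\frac12\sum_{i\le M}a_ix_i^2+\frac t{\sqrt2}Y(x)\Big]-t^2\Big(\frac{12M}{\pi^2}\Big)^{1/3}. \tag{2.3}
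$$

**Theorem.** *For each $t\ge0$, $\mathcal A_M(t)$ converges in probability to a finite limit $\mathcal A(t)$ as $M\to\infty$. The squared coordinates of the maximizers converge in probability to the entries of a random probability vector $w(t)$. Under (2.2) the following hold.*

*(i) If $t_N\to t<\infty$, then $(X_N,w^N)$ converges in law to $(\mathcal A(t),w(t))$ in $\mathbb R\times\ell^1$. Here $\mathcal A(0)=a_1/2$ and $w(0)=(1,0,\dots)$.*

*(ii) If $t_N\to\infty$, then $X_N/t_N^4\to-9/10$ in probability. Equivalently,*

$$
e_N=\frac{T_g^2}{2}+\frac{\bar v}{2}\alpha_c-\Big(\frac9{10}+o_P(1)\Big)\frac{\sqrt\alpha\,\bar v^4}{T_g^4}\,\alpha_c^2 . \tag{2.4}
$$

*Moreover, for each $\eta>0$ there is $K$ such that, for large $N$ and with probability at least $1-\eta$, the modes $t_N^6/K<i\le Kt_N^6$ carry weight at least $1-\eta$.*

*(iii) In probability, $w_1^N\to1$ if and only if $k/N^{2/3}\to0$, and $w_1^N\to0$ if and only if $k/N^{2/3}\to\infty$.*

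### 2.3 On the coefficient 9/10

The following formal comparison is not used in the proofs. For $m=c=q_0=0$, the zero-temperature functional of [12] reads

$$
-2f=\int_0^1 dq\,\Big[\frac1{\bar I_1}+\frac{\alpha}{1-\bar I_1}+\frac{2q\alpha_c}{1/v_2-\bar I_2}\Big],\qquad \bar I_2(q)=2q\bar I_1(q)+2\int_q^1\bar I_1 .
$$

Inserting $\bar I_1=1/T_g+\phi$ gives, to second order,

$$-2f=T_g^2+\alpha_c\bar v+\int_0^1(\kappa^3\phi^2+6\alpha_c\bar v^2q^2\phi)\,dq .$$

The stationary point $\phi\propto-q^2$ has full RSB and reproduces (2.4). The replica symmetric choice of a constant $\phi$ gives $1/2$ in place of $9/10$.

## 3 Eliminating the stiff modes

### 3.1 The problem at fixed field strength

Put $x=\sigma/\sqrt N$. Let $A_\mu$ be the symmetric part of $(\xi^\mu_{ij})$, and set

$$g(x,y)=(x^TA_\mu y)_{\mu\le k},\qquad g(x)=g(x,x).$$

The components of $g(x)$ are independent Gaussian processes with covariance $(x\cdot x')^2$. Their law is rotation invariant, so we may work in the eigenbasis of $J$.

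In this section $D=\mathrm{diag}(d_i)$ is deterministic, and we assume

$$
c_0\,i^{2/3}\le d_i\le i^{2/3}/c_0,\qquad\text{and}\qquad k\ge N^{1/4}. \tag{3.1}
$$

Constants $c,C>0$ depend only on $c_0$. For $t\ge0$ and $n\le N$ define

$$
F_n(t)=\max_{\mathbb S_n}\big[t|g(x)|-\tfrac12x^TDx\big],\qquad \chi_n=\sum_{i\le n}\frac1{d_i},\qquad R_n(t)=F_n(t)-t\sqrt k-t^2\chi_n .
$$

The Gaussian versions are

$$F_n^G=\max_{\mathbb S_n}\big[tY(x)/\sqrt2-\tfrac12x^TDx\big],\qquad R_n^G=F_n^G-t^2\chi_n.$$

These maxima, also when taken over subsets, are $t$-Lipschitz in the underlying standard Gaussians, so Gaussian concentration applies. We abbreviate

$$\tau=\max(1,t),\qquad \epsilon_n=(\tau^6/n)^{1/24}.$$

**Proposition 1.** *One has $\mathbb E|R_N|\le C\tau^4$. For $\tau^6\le M\le N$,*

$$
\mathbb E|R_N-R_M|+|\mathbb ER_M-\mathbb ER_M^G|\le C\epsilon_M\tau^4+C\tau\sqrt M\,(M/k)^{1/7}, \tag{3.2}
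$$

$$
\mathbb E|R_N^G-R_M^G|\le C\epsilon_M\tau^4 . \tag{3.3}
$$

The proof combines a pathwise lower bound with an upper bound in the mean.

### 3.2 Adding modes one by one

By (A.2), $\mathbb ER_n\le0$, and hence $\mathbb ER_n^+\le t$. Let $x$ attain $F_n$ and set

$$V_n=t(|g(x)|-\sqrt k)-2t^2\chi_n.$$

Appendix B shows that, for $\tau^6\le n<N$,

$$
R_{n+1}-R_n\ge\frac{t^2(b_n^2-1)}{d_{n+1}}-Z_n,\qquad
\mathbb EZ_n\le\frac Cn\big[\epsilon_n^8\,\mathbb E(R_n^++V_n^+)+\epsilon_n\tau^4\big], \tag{3.4}
$$

where $Z_n\ge0$ and the $b_n$ are independent standard Gaussians.

Using $x$ as a trial state at strength $(1+\theta)t$ gives

$$V_n\le\theta t^2\chi_n+\theta^{-1}\big[R_n((1+\theta)t)-R_n(t)\big].$$

Since $t^2\chi_n\le C\tau^4\epsilon_n^{-8}$, the choice $\theta=\epsilon_n^4$ yields $\mathbb EV_n^+\le C\epsilon_n^{-4}(\tau^4+|\mathbb ER_n|)$. Therefore

$$
|\mathbb ER_{n+1}|-|\mathbb ER_n|\le \mathbb EZ_n\le C\,\frac{\epsilon_n}{n}\,(\tau^4+|\mathbb ER_n|).
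$$

For $n\le\lceil\tau^6\rceil$, using the first basis vector as a trial state gives $|\mathbb ER_n|\le C\tau^4$. As $\sum_{n\ge M}\epsilon_n/n\le C\epsilon_M$, Gronwall's inequality extends this to all $n$. This proves the first claim of the proposition. Letting $k\to\infty$ in (A.4), we also get $-C\tau^4\le\mathbb ER_n^G\le0$.

The sum over $n\ge M$ of the centered terms in (3.4) has $L^2$ norm at most $C\tau^2M^{-1/6}=C\tau\epsilon_M^4$. Thus

$$
\mathbb E(R_M-R_N)^+\le C\epsilon_M\tau^4. \tag{3.5}
$$

### 3.3 Localization

For $m\ge\tau^6$, let $D^{(m)}$ be $D$ with $c_0m^{2/3}/2$ subtracted from each $d_i$, $i>m$. It satisfies (3.1) with $c_0/2$, and

$$
0\le\chi_N(D^{(m)})-\chi_N(D)\le Cm^{1/3}. \tag{3.6}
$$

Write $x_{>m}$ for the coordinates beyond $m$, and let $\rho_m^2=K_0\tau^2m^{-1/3}$. By (A.2) for $D^{(m)}$, the maximum defining $F_N$, restricted to $|x_{>m}|\ge\rho_m$, has mean at most

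$$t\sqrt k+t^2\chi_N+(C-c_0K_0/4)\,\tau^2m^{1/3}.$$

Since $\tau^4\le\tau^2m^{1/3}$, we can fix $K_0$ so that this is below $\mathbb EF_N-\tau^2m^{1/3}$. Concentration then gives

$$
\mathbb P\big(\text{some maximizer has }|x_{>m}|\ge\rho_m\big)\le e^{-m^{2/3}/8}. \tag{3.7}
$$

### 3.4 The upper bound

We show that $\mathbb ER_N-\mathbb ER_M^G$ is at most the right side of (3.2). Since $\mathbb ER_N\le0\le\mathbb ER_M^G+C\tau^4$, we may assume that $\epsilon=\epsilon_M$ is small. By (A.4) we may also assume $M<N$. Put

$$m=\lceil\tau^6\epsilon^{-3}\rceil,\qquad \rho=\rho_M,\qquad\text{so that}\quad \rho_m^2\asymp\epsilon,\quad\rho\asymp\epsilon^4 .$$

Restrict $F_N$ to $|x_{>m}|\le\rho_m$ and $|x_{>M}|\le\rho$. The loss has variance at most $4t^2$, and by (3.7) it vanishes outside an event of probability $2e^{-m^{2/3}/8}$. Its mean is therefore at most $Ct\epsilon$.

Next replace $x$ by $y=(x_{\le M},|x_{>M}|)\in\mathbb S_{M+1}$, using (A.3). Maximizing the resulting linear field freely over $x_{>M}$ contributes $t^2(\chi_N-\chi_M)$ in the mean. Then apply (A.4). Write $y=(r\hat x,\varrho)$, with $\hat x\in\mathbb S_M$ and $0\le\varrho\le\rho$, and put $U=\frac12\hat x^TD\hat x$. Up to the errors allowed in (3.2),

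$$
\mathbb ER_N+t^2\chi_M\le\mathbb E\max_y\big[tY(y)/\sqrt2-r^2U\big]. \tag{3.8}
$$

We now remove the last coordinate. Split the allowed $y$ into at most $(C/\rho_m)^m$ cells, on each of which $y_{\le m}$ varies by at most $\rho_m$. The cells have diameter at most $3\rho_m$.

The squared increments of $Y$ are $\varphi(|y-y'|^2)$, where $\varphi(s)=2-2(1-s/2)^4$. On $[0,4]$ one has $|\varphi'|\le4$ and $|\varphi''|\le6$. With $S=|\hat x-\hat x'|^2$ we have $0\le|y-y'|^2-rr'S\le2(\varrho-\varrho')^2$, so

$$
\varphi(|y-y'|^2)\le rr'\big[\varphi(S)+3\rho^2S^2\big]+8(\varrho-\varrho')^2 .
$$

Within a cell $S^2\le C\rho_m^2\varphi(S)$, and between cells $3\rho^2S^2\le48\rho^2$. The process $rY(\hat x)$ has squared increments at least $rr'\varphi(S)$. In the notation of Appendix A this gives

$$
Y(y)\preceq(1+\theta)\,rY(\hat x)+3\varrho\,\gamma_0+5\rho\,\gamma_{\mathrm{cell}(y)},\qquad \theta=C\rho^2\rho_m^2\le C\epsilon^9,
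$$

with independent standard Gaussians $\gamma$. The last two terms cost at most $Ct\rho\sqrt{m\log(C/\rho_m)}\le C\epsilon\tau^4$.

Finally put $r=1-\delta$, with $0\le\delta\le\rho^2$. Writing $\hat Y=tY(\hat x)/\sqrt2$, we have

$$
(1+\theta)r\hat Y-r^2U\le(1-\rho)(\hat Y-U)+\big[\mu_\delta\hat Y-\nu_\delta U\big],
$$

where $\mu_\delta=\rho-\delta+\theta(1-\delta)$ and $\nu_\delta=\rho-2\delta\ge\rho/2$. Because $\mathbb ER_M^G\le0$ at every field strength, the maximum of the bracket over $\hat x$ has mean at most

$$\frac{\mu_\delta^2}{\nu_\delta}\,t^2\chi_M\le(\rho+C\rho^3+C\theta)\,t^2\chi_M\le\rho\,t^2\chi_M+C\epsilon\tau^4.$$

The bracket is affine in $\delta$, so only the two endpoints matter. Taking the larger of the two costs $Ct\rho$, by concentration. The right side of (3.8) is thus at most $(1-\rho)\mathbb ER_M^G+t^2\chi_M+C\epsilon\tau^4$, as required.

The identity

$$\mathbb E|R_N-R_M|=2\,\mathbb E(R_M-R_N)^++\mathbb E(R_N-R_M),$$

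together with (3.5) and (A.4), now gives (3.2). Letting $k\to\infty$ at fixed $N$, the central limit theorem of Appendix A and Fatou's lemma give (3.3). ∎

## 4 Return to the network

### 4.1 The field strength

From now on $t=t_N$ unless stated otherwise. Set

$$
L_1=\frac{\kappa N^{1/3}}{v_2},\qquad \chi^0=\frac{\kappa N^{1/3}}{T_g},\qquad L_0=L_1-2\chi^0=\frac{\kappa N^{1/3}}{\bar v}.
$$

Then $t=\sqrt k/L_0$, and $\tau^2/L_0\to0$ by (2.2). Define

$$
\mathcal E(D)=\max_{\mathbb S_N}\Big[\frac{|g(x)|^2}{2L_1}-\frac12x^TDx\Big]-\frac k{2L_0}.
$$

With $a_i^N=N^{2/3}(\lambda_i-T_g^2)/\kappa$, the network corresponds to

$$
d_i=1+a_1^N-a_i^N,\qquad X_N=\mathcal E(D)+\tfrac12(1+a_1^N). \tag{4.1}
$$

Below, $M$ is an integer in $[K\tau^6,2K\tau^6]$. The symbol $\mathfrak o$ denotes a term that vanishes in probability when first $N\to\infty$ and then $K\to\infty$.

**Proposition 2.** *Assume (2.2). Let $D$ satisfy the bounds on $d_i$ in (3.1), with $c_0$ fixed, and let $\Delta=\chi_N-\chi^0=O(\tau^2)$. Then*

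$$
\mathcal E(D)=t^2\Delta+R_M(t)+\tau^4\,\mathfrak o . \tag{4.2}
$$

*Proof.* Suppose first that $k\ge N^{1/4}$, so that $M/k\to0$. Put $L=L_0-2\Delta$ and $s_*=\sqrt k/L=t(1+o(1))$. Linearizing the square gives

$$
\mathcal E(D)=\max_{s\ge0}\Big[F_N(s)-\frac{L_1s^2}2\Big]-\frac k{2L_0}
=\frac{k\Delta}{LL_0}+\max_{s\ge0}\Big[R_N(s)-\frac L2(s-s_*)^2\Big].
$$

The first term on the right is $t^2\Delta+o(\tau^4)$. As $F_N$ is convex, restricting $s$ to multiples of $\delta/\sqrt L$ changes the maximum by at most $C\delta^2$.

Put $y=\sqrt L\,|s-s_*|$ and fix a large $y_0$. At grid points with $y\ge y_0\tau^2$ we have $s\le y$, so $\mathbb P(R_N(s)>y^2/4)\le e^{-y^2/32}$. By a union bound these points all contribute less than $-y_0^2\tau^4/4$, with probability tending to one as $y_0\to\infty$. They can be discarded, since $\mathbb E|R_M(t)|\le C\tau^4$.

There remain $O(y_0\tau^2/\delta)$ points, all with $|s-t|=o(\tau)$. For these, (A.1) gives

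$$|R_M(s)-R_M(t)|\le|s-t|\big(\Lambda_M+(s+t)\chi_M\big)=o(\tau^4)\quad\text{in }L^1 .$$

Hence $\mathbb E|R_N(s)-R_M(t)|\le(CK^{-1/24}+o(1))\tau^4$ by (3.2). Along subsequences with bounded $\tau$, the number of points is bounded. Along those with $\tau\to\infty$, all these $R_N(s)$ lie within $O_P(\tau\sqrt{\log\tau})$ of their means. In both cases (4.2) follows on letting $\delta\to0$.

If $k<N^{1/4}$, then $t\to0$, and the right side of (4.2) is $-\frac12\min_i d_i+\mathfrak o$. So is the left side, because $k/L_0\to0$ and $\mathcal E(D)+k/2L_0$ lies between its values for $0$ and for $\lceil N^{1/4}\rceil$ structures. ∎

### 4.2 The spectrum of the couplings

Let $\bar\lambda(y)$ be the upper $y/N$-quantile of the Marchenko–Pastur law of $J$, including its atom if there is one. Put $\bar d(y)=N^{2/3}(T_g^2-\bar\lambda(y))/\kappa$. The explicit form of that law gives $\bar d(y)\asymp y^{2/3}$ on $(0,N]$, and

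$$
\bar d(y)=(3\pi y/2)^{2/3}\big[1+O((y/N)^{2/3})\big],\qquad \int_0^N\frac{dy}{\bar d(y)}=\chi^0 .
$$

We use three known facts about Wishart matrices.

1. For fixed $M$, $(a_i^N)_{i\le M}$ converges in law to $(a_i)_{i\le M}$ [6].
2. With probability tending to one, $|a_i^N+\bar d(i)|\le N^{1/100}$ for all $i$. This follows from eigenvalue rigidity for $\alpha\neq1$ [14].
3. For $i_0\le i\le N^{1/10}$, with $i_0$ a constant, $\mathbb P(|a_i^N+(3\pi i/2)^{2/3}|>i^{3/10})\le Ci^{-19/15}\log i$. This is the tail bound in the proof of Lemma 2.2 of [15].

Together they show that $\max_ii^{-3/10}|a_i^N+\bar d(i)|$ is tight. We may therefore condition on a spectrum for which it is bounded. The $d_i$ of (4.1) are at least $1$ and equal $\bar d(i)+O(i^{3/10})$, so they obey (3.1). Comparing sums with integrals gives

$$
\chi_N-\chi_M-\chi^0=-(12M/\pi^2)^{1/3}+O(M^{-1/30}+MN^{-2/3}). \tag{4.3}
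$$

In particular $\Delta=O(1)$. Passing to the limit in the tightness statement also gives, almost surely,

$$
\sup_i\,i^{-3/10}\,|a_i+(3\pi i/2)^{2/3}|<\infty . \tag{4.4}
$$

### 4.3 The weight of the stiff modes

Fix $K'\ge1$ and put $m=\lceil K'\tau^6\rceil$. Use $\sigma^*$ as a trial state for $D^{(m)}$. By (3.6) and (4.2),

$$
\frac{c_0}4m^{2/3}\sum_{i>m}w_i^N\le\mathcal E(D^{(m)})-\mathcal E(D)\le Ct^2m^{1/3}+|R_M(D^{(m)})|+|R_M(D)|+\tau^4\mathfrak o .
$$

For large $N$ the two terms $|R_M|$ have mean at most $C\tau^4$, uniformly in $K$ and $K'$. Hence, for each $\eta>0$,

$$
\lim_{K'\to\infty}\limsup_{N\to\infty}\mathbb P\Big(\sum_{i>K'\tau^6}w_i^N>\eta\Big)=0 . \tag{4.5}
$$

## 5 The three regimes

### 5.1 The window

Fix $t\ge0$. With $d_i=1+a_1-a_i$,

$$\mathcal A_M(t)=R_M^G+\tfrac12(1+a_1)+t^2\big[\chi_M-(12M/\pi^2)^{1/3}\big].$$

By (4.4) the bracket converges, and the $d_i$ obey (3.1) with a random $c_0$. Conditionally on the Airy points, $R_M^G$ is Cauchy in $L^1$ by (3.3). Thus $\mathcal A(t)$ exists.

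If $t_N\to t$, then (4.1)–(4.3) give

$$
X_N=\max_{\mathbb S_M}\Big[\frac12\sum_{i\le M}a_i^Nx_i^2+t_N(|g(x)|-\sqrt k)\Big]-t_N^2\Big(\frac{12M}{\pi^2}\Big)^{1/3}+\mathfrak o .
$$

At fixed $M$ the explicit terms converge in law to $\mathcal A_M(t)$. This uses fact 1, together with the central limit theorem if $t>0$ and (A.1) if $t=0$. So $X_N$ converges in law to $\mathcal A(t)$.

For the weights, shift $a_i$ and $a_i^N$ by $s$, with $|s|\le\frac12$. The same proof applies, jointly for finitely many pairs $(i,s)$. The shifted $X_N$ is convex in $s$, with subgradient $w_i^N/2$ at $s=0$. Joint convergence of the weights therefore follows once the limit is shown to be almost surely differentiable at $s=0$. For $t=0$ this holds because $a_1>a_2$.

For $t>0$, shift also $G_{iiii}$ by $z$, and denote the quantities by $\mathcal A_M[s,z]$ and $\mathcal A[s,z]$. The limit exists because this shift preserves null sets. It is convex in the Gaussian variable $G_{iiii}$, so $\mathcal A[0,z]$ is almost surely differentiable at $z=0$. Define $w_i\ge0$ by writing the derivative as $tw_i^2/\sqrt2$.

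Every maximizer $x$ for $\mathcal A_M[s,0]$ satisfies

$$\mathcal A_M[0,z]\ge\mathcal A_M[0,0]-|s|+tzx_i^4/\sqrt2 .$$

Let $M\to\infty$, then $s\to0$, then $z\to0^\pm$. This shows that $x_i^2\to w_i$ in probability, and the same holds with $s=0$ throughout. The quotient $2(\mathcal A_M[s,0]-\mathcal A_M[0,0])/s$ lies between the values of $x_i^2$ at the maximizers for $0$ and for $s$. Hence $\mathcal A[s,0]$ has derivative $w_i/2$ at $s=0$.

Finally, (4.5) gives $\sum_iw_i=1$ and convergence in $\ell^1$. This proves (i) and the statements preceding it.

### 5.2 The energy beyond the window

Let $t\to\infty$ and $M=\lceil Kt^6\rceil$. Let $\Phi(K,t)$ be $t^{-4}\mathbb ER_M^G(t)$ for the reference spectrum $d_i=(3\pi i/2)^{2/3}$. On $i\le M$ the spectrum (4.1) differs from this one by $o(M^{2/3})$, and its $\chi_M$ differs by $o(M^{1/3})$. By (4.2), (A.4) and concentration,

$$
X_N/t^4=\Phi(K,t)+\mathfrak o . \tag{5.1}
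$$

We evaluate $\Phi$ through a solvable model with the same edge. This is the spherical $2+4$ spin glass [16] with $n$ spins and covariance $n\,\xi(q)$, where $\xi(q)=(q^2+\vartheta q^4)/2$.

Proposition 2 of [11] states that in zero field the ground state energy per spin tends to $\int_0^1\sqrt{\xi''}$, provided $\xi'(1)<\xi''(1)$ and $(\xi'')^{-1/2}$ is concave. These conditions hold for $0<\vartheta\le1/12$, and

$$\int_0^1\sqrt{1+6\vartheta q^2}\,dq=1+\vartheta-\tfrac9{10}\vartheta^2+O(\vartheta^3).$$

Take $n=\lceil t^6/\vartheta^3\rceil$. Replace the GOE eigenvalues of the two-spin part by their semicircle quantiles $\bar\lambda_i$, which changes the energy per spin by $o(1)$. The numbers $d_i=n^{2/3}(2-\bar\lambda_i)$ obey (3.1) with an absolute $c_0$, and $\chi_n\sim n^{1/3}$. The energy per spin is $1+n^{-2/3}F_n^G(t)+o(1)$. Therefore

$$t^{-4}\,\mathbb ER_n^G\to-\tfrac9{10}+O(\vartheta).$$

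For $K\vartheta^3<1$, (3.3) replaces $n$ by $M$ at a cost $CK^{-1/24}$. Passing to the reference spectrum on $i\le M$ costs $O(K^{4/3}\vartheta^2)$. Letting $\vartheta\to0$, we find

$$\limsup_{t\to\infty}\big|\Phi(K,t)+\tfrac9{10}\big|\le CK^{-1/24}.$$

With (5.1), this proves (2.4).

### 5.3 The state beyond the window

In view of (4.5), it remains to show that the first $o(t^6)$ modes carry vanishing weight. The reason is that optimizing a direction among $n$ modes gains order $t\sqrt n$ and costs only $n^{2/3}$.

We first work with $F_M^G$. Fix $\eta\in(0,1)$ and a large integer $j_0$. Put $\omega=1/j_0$, $n_j=\lfloor\omega^jt^6\rfloor$ and $n_*=n_{j_0+3}$. Every unit vector has weight at most $\omega$ on one of the blocks $(n_{j+1},n_j]$ with $3\le j\le j_0+2$. Let $T_j$ be the set of $x\in\mathbb S_M$ with weight at most $\omega$ on that block and with $|x_{\le n_*}|^2\ge\eta$.

Write $n=n_j$ and

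$$
\Psi=\mathbb E\max\big\{tY(r\mathbf e_1+z)/\sqrt2-\tfrac12z^TDz:\ r\ge\sqrt\eta,\ r^2+|z|^2=1\big\},
$$

where $z$ is supported on $(n,M]$. Apply (A.3) to the block $x_{\le n}$. The linear field has expected maximum at most $\sqrt{n_{j+1}}+\sqrt{\omega n}$ on $T_j$. So the maximum over $T_j$ has mean at most $\Psi+Ct\sqrt{\omega n}$.

For a lower bound on $F_M^G$, let $v$ maximize $Y$ on $\mathbb S_n$. Then $Y(v)\ge Y(\mathbf e_1)$, and $\mathbb EY(v)\ge c\sqrt n$ by Sudakov's minoration. The process $Y(rv+z)-r^4Y(v)$ involves only coefficients with an index above $n$. By rotation invariance, its conditional law does not depend on $v$. The trial states $rv+z$ thus give

$$\mathbb EF_M^G\ge\Psi+c\eta^2t\sqrt n-Ct-Cn^{2/3}.$$

Here $n^{2/3}\le t\sqrt{\omega n}$, because $j\ge3$. Choose $\sqrt\omega$ much smaller than $\eta^2$. By concentration there is $c_1>0$, independent of $K$, such that with probability tending to one all states with $|x_{\le n_*}|^2\ge\eta$ lie at least $c_1t^4$ below $F_M^G$.

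Let $D'$ be $D$ with $c_1t^4$ added to each $d_i$, $i>n_*$. By the gap just found,

$$\mathbb EF_M^G(D')\le\mathbb EF_M^G(D)-\tfrac12c_1(1-\eta)t^4+o(t^4).$$

Proposition 2 applies to $D'$ with a smaller $c_0$, and $\chi_N-\chi_M$ decreases under $D\to D'$. Using (A.4) and concentration again,

$$
-\tfrac12c_1t^4\Big(1-\sum_{i\le n_*}w_i^N\Big)\le\mathcal E(D')-\mathcal E(D)\le-\tfrac12c_1(1-\eta)t^4+o_P(t^4).
$$

Hence $\sum_{i\le n_*}w_i^N\le\eta+o_P(1)$, which completes (ii).

### 5.4 The overlap with the unstructured ground state

By (i), (ii) and passage to subsequences, (iii) follows if for $0<t<\infty$ the variable $w_1(t)$ is neither almost surely $1$ nor almost surely $0$.

Restricting (2.3) to $x_1=0$ gives a lower bound for $\mathcal A(t)$ that does not involve $G_{1111}$. It is finite by the argument of section 5.1. The slope $tw_1^2/\sqrt2$ of the convex function $G_{1111}\mapsto\mathcal A(t)$ must then vanish as $G_{1111}\to-\infty$. So $\mathbb P(w_1<\frac12)>0$.

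Given the spectrum, the mean of $X_N$ is a symmetric convex function of the $a_i^N$, with subgradient $(\frac12\mathbb Ew_i^N)_i$. Hence $\mathbb Ew_1\ge\mathbb Ew_i$ for all $i$. Since the weights sum to one, $\mathbb Ew_1>0$. The theorem is proved. ∎

## 6 Discussion and outlook

A fraction of order $N^{-1/3}$ of structured patterns already reorganizes the ground state of (2.1). The stiff modes only renormalize the coupling from $v_2$ to $\bar v$ and shift the energy. The competition takes place among the first $\max(1,t_N^6)$ modes. This number is of order one in the window and diverges beyond it, where the energy takes the RSB value.

We have proved this value of the energy, but not the form of the overlap distribution. We also have no closed expression for the law of $\mathcal A(t)$ at $t>0$.

Several extensions remain open. They include positive temperature and the borderline $v_2=T_g/2$, where $\bar v$ diverges. The quartic retrieval couplings drop out of the replica solution at $m=c=0$, so one expects the theorem to survive when they are small, but this has not been shown here.

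## Appendix A: Gaussian estimates

We write $Z=O_*(a)$ if $\|Z\|_{L^r}\le C_ra$ for every finite $r$. Such bounds multiply, by Hölder's inequality.

**Uniform size.** By polarization, the Lipschitz constant of a quartic form on the sphere is at most $C$ times its supremum. The supremum is thus controlled by a net of $C^n$ points. For $P(x)=|g(x)|^2-k|x|^4$, chi-square tail bounds then give $\max_{\mathbb S_n}|P|=O_*(\sqrt{kn}+n)$. Since $\big||g|-\sqrt k\big|\le\min(|P|/\sqrt k,|P|^{1/2})$,

$$
\Lambda_n:=\max_{\mathbb S_n}\big||g(x)|-\sqrt k\big|=O_*(\sqrt n). \tag{A.1}
$$

**Comparisons.** For centered Gaussian processes, write $Z\preceq Z'$ if the mean squared increments of $Z$ are at most those of $Z'$. The Sudakov–Fernique inequality [17] then gives $\mathbb E\sup(f+Z)\le\mathbb E\sup(f+Z')$ for bounded deterministic $f$. Below, $h$ and $h'$ are independent standard Gaussian vectors.

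We have $|g(x)|=\max_{|u|=1}u\cdot g(x)$. This process has squared increments

$$2-2(u\cdot u')(x\cdot x')^2\le|u-u'|^2+2|x-x'|^2 .$$

As in the Chevet–Gordon bound, $u\cdot g(x)\preceq h'\cdot u+\sqrt2\,h\cdot x$. Maximizing freely over $x$ gives

$$
\mathbb EF_n\le t\sqrt k+t^2\chi_n . \tag{A.2}
$$

Next let $z$ be a block of coordinates of a unit vector $x$. Let $y$ be obtained from $x$ by replacing that block with the single coordinate $|z|$. Then $0\le y\cdot y'-x\cdot x'\le\frac12|z-z'|^2$, and consequently

$$
u\cdot g(x)\preceq u\cdot g(y)+\sqrt2\,h\cdot z,\qquad Y(x)\preceq Y(y)+2h\cdot z . \tag{A.3}
$$

**Gaussian approximation.** On $\mathbb S_n$,

$$|g|-\sqrt k=k^{-1/2}\sum_\mu\tfrac12(g_\mu^2-1)+O(\Lambda_n^2/\sqrt k).$$

The summands are independent centered quartic forms with the covariance of $Y/\sqrt2$. At fixed $n$, the central limit theorem shows that $|g|-\sqrt k$ converges in law to $Y/\sqrt2$, in the uniform norm, as $k\to\infty$. Quantitatively, for compact $T\subset\mathbb S_n$ and continuous $f$,

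$$
\Big|\mathbb E\max_T(f+|g|-\sqrt k)-\mathbb E\max_T(f+Y/\sqrt2)\Big|\le C\sqrt n\,(n/k)^{1/7}. \tag{A.4}
$$

We prove this by Lindeberg's method, familiar from spin glass universality [18]. By (A.1) we may assume that $\delta=(n/k)^{1/6}$ is small. Cover $T$ by $(C/\delta)^n$ closed cells of diameter $\delta$, and keep in each a point maximizing $f$. Replace the maximum over these points by $\beta^{-1}\log\sum e^{\beta(\cdot)}$, with $\beta=\sqrt n/\delta$. The two steps cost $C\delta\sqrt n\log(C/\delta)$.

Now replace the summands one at a time by Gaussian ones. A summand $Z$ contributes $\beta^{-1}\log\langle e^{sZ}\rangle$ at $s=\beta/\sqrt k=\delta^2$, where the Gibbs average is independent of $Z$. The first two derivatives at $s=0$ have matching means. The third derivative of the logarithm is at most $8\langle|Z|^3e^{sZ}\rangle\langle e^{-sZ}\rangle$ in absolute value, and this has bounded mean for small $s$. The replacements cost $Ck\delta^6/\beta=C\delta\sqrt n$ in total, which proves (A.4).

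## Appendix B: The cavity step

We prove (3.4) for $t>0$. As in the cavity method [19], a new mode is coupled to the old ground state, and the reaction of the old modes must be included. That reaction cancels terms of order $\tau^4/n$, which would not be summable.

Put $\epsilon=\epsilon_n$, $\mathbf e=\mathbf e_{n+1}$, $\Lambda=\Lambda_{n+1}$ and $\lambda=\Lambda/\epsilon$. We shall use

$$\tau\sqrt n=\epsilon^4n^{2/3},\qquad k^{-1/2}\le n^{-1/8}\le\epsilon^3 .$$

Let $\mathcal F_n$ be generated by the upper $n\times n$ blocks of the $A_\mu$, and let $x$ be an $\mathcal F_n$-measurable maximizer for $F_n$. Write $g(x)=\ell u$, with $\ell\ge0$ and $|u|=1$. Stationarity and comparison with $\mathbf e_1$ give

$$
2t\,u\cdot g(x,z)=x^TDz\quad(z\in\mathbb R^n,\ z\perp x),\qquad x^TDx\le d_1+4t\Lambda=O_*(\epsilon^4n^{2/3}). \tag{B.1}
$$

**A local expansion.** Let $\eta\perp x$ and $\zeta\perp u$. Let $y$ and $u'$ be the normalizations of $x+\eta$ and $u+\zeta$. Then $|g(y)|\ge|g(y)+\lambda u'|-\lambda$, and

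$$|g(y)+\lambda u'|^2=k+\lambda^2+P(y)+2\lambda\,u'\cdot g(y).$$

Since $|\ell-\sqrt k|\le\Lambda\le\lambda$, the last two terms are bounded by $C\lambda(\ell+\lambda)$. By polarization, so are their first three derivatives in $(\eta,\zeta)$. The value of the whole expression at the origin is $(\ell+\lambda)^2$. Its square root therefore has its first three derivatives bounded by $C\lambda$ in a fixed neighbourhood of the origin, and it differs from $\ell+\lambda$ by at most $C\lambda$ everywhere. Taylor expansion gives, for all $\eta$ and $\zeta$,

$$
|g(y)|\ge\ell+2u\cdot g(x,\eta)+Q(\eta,\zeta)-C\lambda(|\eta|+|\zeta|)^3, \tag{B.2}
$$

$$
Q(\eta,\zeta)=u\cdot g(\eta)-\ell|\eta|^2+2\zeta\cdot g(x,\eta)-\frac\ell2|\zeta|^2+\frac{|2g(x,\eta)^\perp-\ell\zeta|^2}{2(\ell+\lambda)} .
$$

Here $\perp$ removes the component along $u$, and $|Q|\le C\lambda(|\eta|^2+|\zeta|^2)$. A direct computation also gives

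$$
y^TDy\le(1-|\eta|^2)\,x^TDx+2x^TD\eta+\eta^TD\eta+Cn^{2/3}|\eta|^3. \tag{B.3}
$$

**The trial state.** The vector $b=\sqrt2\,g(x,\mathbf e)$ is standard Gaussian and independent of $\mathcal F_n$. Put

$$b_n=u\cdot b,\qquad \beta=|b^\perp|^2/k=1+O_*(k^{-1/2}).$$

Both are independent of $\mathcal F_n$ and measurable with respect to $\mathcal F_{n+1}$.

Let $\Pi$ project onto $x^\perp\cap\mathbb R^n$. Let $B$ be the $k\times n$ matrix with $Bz=g(x,z)$. Let $W$ be diagonal, with entries $1/d_i$ for $\epsilon^3n<i\le n$ and zero otherwise. Then

$$\|W\|\le C\epsilon^{-2}n^{-2/3},\qquad \operatorname{tr}W=\chi_n+O(\epsilon n^{1/3}).$$

Define

$$f_1=\sqrt{8/k}\;\Pi B^Tb^\perp,\qquad f=f_1+2\Pi\sum_\mu u_\mu A_\mu\mathbf e,$$

and choose

$$
s=\frac{\sqrt2\,t\,b_n}{d_{n+1}},\qquad \zeta=s\sqrt{2/k}\;b^\perp,\qquad z=ts\,\Pi Wf,\qquad \eta=s\mathbf e+z .
$$

**The susceptibility.** Given $\mathcal F_n$, the vector $f$ is centered Gaussian with covariance

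$$\Sigma=2\Pi+\tfrac8k\,\Pi B^T(1-uu^T)B\,\Pi .$$

As $\|B\|\le\sqrt k+\Lambda$, we have $\|\Sigma\|=O_*(1+n/k)$.

For a deterministic unit vector $x$, the quantity $\operatorname{tr}BWB^T$ is a combination of at most $kn$ independent $\chi_1^2$ variables with weights at most $\|W\|$. Its mean is $\frac k2(\operatorname{tr}W+x^TWx)$. It is also a quadratic form in $x$. Bernstein's inequality on a $\frac14$-net thus gives, uniformly in $x$,

$$\operatorname{tr}BWB^T=\tfrac k2\operatorname{tr}W+O_*\big(\|W\|(k+n\sqrt k)\big).$$

The projections in $\Sigma$ are perturbations of bounded rank. Hence

$$\operatorname{tr}W\Sigma=6\operatorname{tr}W+O_*\big(\|W\|(1+n/\sqrt k)\big)=6\chi_n+O_*(\epsilon n^{1/3}).$$

The conditional fluctuations of $f^TWf$ are of order $(\|W\|\|\Sigma\|\operatorname{tr}W\Sigma)^{1/2}=O_*(\epsilon^2n^{1/3})$. The same argument applies to $f_1$, so

$$
S:=f^TWf=6\chi_n+O_*(\epsilon n^{1/3}),\qquad f_1^TWf_1=O_*(n^{1/3}). \tag{B.4}
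$$

**The energy balance.** Since $2g(x,s\mathbf e)^\perp=\sqrt k\,\zeta$,

$$
Q(\eta,\zeta)=Q(s\mathbf e,\zeta)+s\,f\cdot z+\frac{\sqrt k-\ell}{\ell+\lambda}\,s\,f_1\cdot z+Q(z,0).
$$

Dropping the square in the first term gives

$$
Q(s\mathbf e,\zeta)\ge s^2\big[u\cdot g(\mathbf e)-(1+\beta)\ell+2\beta\sqrt k\big]=s^2\big[-(1+\beta)(\ell-\sqrt k)+O_*(1)\big].
$$

The second term is $ts^2S$. In the third, the prefactor is at most $\epsilon$ in absolute value, so by (B.4) the term is $ts^2O_*(\epsilon n^{1/3})$. The fourth has the same bound, because $|z|^2\le\|W\|t^2s^2S$ and $t\lambda\|W\|=O_*(\epsilon)$. By (B.1), the cost of $z$ is

$$z^TDz\le t^2s^2S\Big(1+\sqrt{\|W\|\,x^TDx}\Big)^2=t^2s^2S\,(1+O_*(\epsilon)).$$

Moreover $|\eta|+|\zeta|=O_*(\tau n^{-2/3})$ and $t\lambda=O_*(n^{2/3})$. The cubic remainders in (B.2) and (B.3) therefore contribute $O_*(\tau^3n^{-4/3})$, which is $O_*(\epsilon\tau^4/n)$.

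The terms linear in $z$ cancel by (B.1). The choice of $s$ gives $\sqrt2\,tsb_n-\frac12d_{n+1}s^2=t^2b_n^2/d_{n+1}$. Collecting everything,

$$
F_{n+1}-F_n\ge\frac{t^2b_n^2}{d_{n+1}}+s^2\Big[\tfrac12x^TDx-(1+\beta)\,t(\ell-\sqrt k)+3t^2\chi_n\Big]-O_*(\epsilon\tau^4/n).
$$

By definition, $t(\ell-\sqrt k)=V_n+2t^2\chi_n$ and $\frac12x^TDx=V_n+t^2\chi_n-R_n$. The bracket thus equals

$$-R_n-\beta V_n+2(1-\beta)\,t^2\chi_n .$$

Its last term, multiplied by $s^2$, is again $O_*(\epsilon\tau^4/n)$. Finally, $s$ and $\beta$ are independent of $\mathcal F_n$, and $\mathbb E\,s^2(1+\beta)\le C\epsilon^8/n$. This proves (3.4). ∎
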